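# A VARIABLE BANDWIDTH KERNEL ESTIMATOR OF THE MODE THAT IS ASYMPTOTICALLY NORMAL AT THE MINIMAX RATE FOR EVERY SMOOTHNESS ABOVE TWO

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Consider a uniformly continuous density on $\mathbb R^d$ with a unique nondegenerate mode, near which it is of class $C^\beta$, $\beta>2$. The mode is estimated by maximizing the square root law estimator, with a smooth, rapidly decreasing, radial, nonnegative kernel and a new recursive pilot. With bandwidth $n^{-1/(2\beta+d)}$, the estimator is asymptotically normal at the minimax rate $n^{-(\beta-1)/(2\beta+d)}$, up to a bounded nonrandom shift that vanishes for integer $\beta$. With bandwidth $n^{-\gamma}$, $1/(2\beta+d)<\gamma<1/(d+4)$, and a slightly oversmoothed pilot, the limit is centred, and on the line it is the law stated by Salha (2009). With the ordinary Gaussian pilot of the same bandwidth, that law is shown to fail at a $C^\infty$ density for every $\gamma<1/7$.*

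***Keywords**: Mode, variable bandwidth, pilot estimator, asymptotic normality, minimax rate.*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ whose maximum is attained at a single point $\theta$. Parzen (1962) estimated $\theta$ by the maximizer of a kernel density estimator. Its limit theory was developed by Eddy (1980), Romano (1988), Vieu (1996), and Mokkadem and Pelletier (2003). On the line, a nonnegative kernel gives in general only the rate $n^{-2/7}$. Tsybakov (1990) showed that the minimax rate for a nondegenerate mode of a density of Hölder smoothness $\beta$ is $n^{-(\beta-1)/(2\beta+d)}$. For $\beta>3$, Parzen's estimator needs a kernel with negative values to reach it.

The square root law of Abramson (1982) keeps the kernel nonnegative and varies the bandwidth instead:

$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{(\lambda_ih)^d}K\Big(\frac{x-X_i}{\lambda_ih}\Big),\qquad \lambda_i=g(X_i)^{-1/2},\tag{1}$$

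where $g>0$ is a pilot estimator of $f$. For $d=1$, $f\in C^2$, $h\to0$ and $nh^2\to\infty$, Salha (2009, Theorem 3) stated that the maximizer $\theta_n$ of (1) satisfies

$$(nh^3)^{1/2}(\theta_n-\theta)\xrightarrow{d}N\Big(0,\ \frac{f(\theta)^{5/2}\int K'^2}{f''(\theta)^2}\Big).\tag{2}$$

His argument replaces the pilot by $f$ and does not control the bias on this scale. Section 5 shows that both the pilot and the bias matter.

The closest rigorous results concern the density rather than the mode. Following Hall, Hu and Marron (1995) and Jones, McKay and Hu (1994), Giné and Sang (2013) obtained optimal rates for data-driven variable bandwidths under four derivatives in $\mathbb R^d$, and under six on the line. Nakarmi and Sang (2018) gave a pointwise central limit theorem under four derivatives. Hall and Minnotte (2002) obtained bias of any fixed order by a different device, namely moving the observations.

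Here a pilot is constructed for which the mode of (1) is asymptotically normal at the minimax rate, for every $\beta>2$ and every $d$. The rate itself is known from signed kernels. What is new is that the square root law attains it, with a limit law that accounts for the pilot. One kernel and one recursion serve for all $\beta$; only the bandwidth depends on $\beta$. No sample splitting and no tail condition are used. If $d=1$ and $f$ is $C^\infty$ near $\theta$, then (2) holds with this pilot, slightly oversmoothed, for all $h=n^{-\gamma}$, $0<\gamma<1/5$. This includes rates arbitrarily close to $n^{-1/2}$.

Section 2 defines the estimator and Section 3 lists the conditions. Section 4 contains the main results and their proofs, Section 5 compares the new pilot with the ordinary one, and Section 6 concludes.

## 2. Variable bandwidth estimator of the mode with a recursive pilot

Let $\phi$ be the standard normal density on $\mathbb R^d$. For a kernel such as $K$, write $K_v(y)=v^{-d/2}K(y/\sqrt v)$. For $K$ as in Condition 2 below and a unit vector $e$, put

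$$J(y)=\int_{|y|}^\infty sK(se)\,ds .$$

Then $\nabla J=-yK$, so $J$ is a radial probability density in the Schwartz class, and

$$\partial_vK_v=\tfrac12\Delta J_v .\tag{3}$$

On the line, $J$ is the zero bias transform of Goldstein and Reinert (1997). If $K=\phi$, then $J=\phi$.

Choose a pilot bandwidth $b$ and an integer $m\ge1$. Let $\tilde f(x)=n^{-1}\sum_i\phi_{b^2}(x-X_i)$, and let $T(w)$ be the point of $[1-\sqrt h,1+\sqrt h]$ nearest to $w$. Put $g_1=\max(\tilde f,h)$ and, for $2\le k\le m$,

$$w_k(x)=\frac1n\sum_{i=1}^n\int_0^{1/g_{k-1}(X_i)}(\phi_{kb^2}*J_{sh^2})(x-X_i)\,ds,\qquad g_k=g_{k-1}\,T(w_k).\tag{4}$$

From now on, $f_n$ is (1) with $g=g_m$, and $\theta_n$ is any measurable maximizer of $f_n$ over $\mathbb R^d$.

The idea is as follows. By (3), the estimator with pilot $g_{k-1}$ differs from the empirical measure by $h^2/2$ times the Laplacian of a function, of which $w_k$ is a smoothed version. The recursion drives this function to the constant 1.

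The multiplicative update is in the spirit of Jones, Linton and Nielsen (1995). Bounding the pilot from below goes back to Abramson (1982), and a different iteration of bandwidths was proposed by Klebanov (2018). That an oversmoothed pilot can leave the variance unchanged is known in regression (Hengartner et al., 2009).

## 3. Conditions

**Condition 1.**

(i) $f$ is uniformly continuous and has a unique mode $\theta$.

(ii) For some $\beta\ge2$, $f$ is of class $C^\beta$ near $\theta$. That is, its derivatives of order $\lfloor\beta\rfloor$ are continuous there, and are Hölder of order $\beta-\lfloor\beta\rfloor$ if $\beta$ is not an integer.

(iii) $H=\nabla^2f(\theta)$ is nonsingular.

**Condition 2.** $K$ is a radial probability density in the Schwartz class, with identity covariance matrix.

**Condition 3.** The nonrandom sequences $h$, $c=b^2/h^2$ and $m$ satisfy

(i) $h\to0$ and $nh^{d+4}\to\infty$,

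(ii) $c\to c_\infty\in(0,\infty]$ and $m\to m_\infty\in\{1,2,\dots,\infty\}$, with $\beta\le2m_\infty+3$,

(iii) $m\log(2+cm)=o(\log(1/h))$.

Conditions 2 and 3(i) are more restrictive than their counterparts in Salha (2009). They allow the Gaussian kernel and, on the line, all bandwidths for which the rate in (2) is faster than $n^{-1/5}$.

## 4. Main Results

Conditions 1–3 are assumed throughout this section, and $n$ is large. Constants $C$ do not depend on $n$, $k$, $x$ or the sample. Put

$$\sigma=(nh^d)^{-1/2},\qquad r_n=h^{\beta-1}+h^2b^{\beta-3},\qquad M=2+cm,$$

and let $\Gamma$ denote any quantity of the form $M^{Cm}$. Then $\sigma=o(h^2)$, and $\Gamma=O(h^{-\varepsilon})$ for every $\varepsilon>0$. In particular, $b\le\sqrt h$, and $g_k/g_1\to1$ uniformly in $x$ and $k\le m$.

We write $\|\cdot\|_l$ for the $C^l$ norm on $\mathbb R^d$, and $Q_j=j+[0,1)^d$ for $j\in\mathbb Z^d$. Fix a smooth function $0\le\omega\le1$ that equals 1 on $|u|\le1$ and 0 on $|u|\ge2$. Finally, let

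$$\mu_x=\frac1{nh^d}\sum_{i=1}^n\delta_{(X_i-x)/h},\qquad \xi_x(du)=\mu_x(du)-f(x+hu)\,du .$$

### 4.1 Consistency

Two lemmas are needed. The first controls all test functions at once, so it also applies to functions that depend on the pilot.

**Lemma 1.** There are random variables $D_j\ge0$ such that, for all $x$ and all Schwartz functions $\psi$,

$$\Big|\int\psi\,d\xi_x\Big|\le\sum_jD_j\|\psi\|_{C^d(Q_j-y)},\qquad y=\frac{x-\theta}h.\tag{5}$$

Moreover, $D^*=\sup_jD_j\to0$ almost surely, $P(D^*>\sigma h^{-\varepsilon})\to0$ for every $\varepsilon>0$, and $D^\circ=\sup_jD_j/(1+|j|)=O_P(\sigma)$.

**Proof.** As in the Koksma–Hlawka inequality, write on the unit cube

$$\psi(u)=\sum_{I\subset\{1,\dots,d\}}\int_{[0,1]^I}\partial_I\psi(t,0)\,1\{t_i\le u_i,\ i\in I\}\,dt .$$

Since $\xi_x$ is a translate of $\xi_\theta$, (5) holds with

$$D_j=\sum_I\int_{[0,1]^I}\big|\xi_\theta\{u\in Q_j:u_i\ge j_i+t_i,\ i\in I\}\big|\,dt .$$

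Let $\pi_j=P(X_1\in\theta+hQ_j)\le Ch^d$. For a binomial variable $B$ and $p\ge2$, Rosenthal's inequality gives $E|B-EB|^p\le C\{(EB)^{p/2}+EB\}$. By Minkowski's inequality, $ED_j^p\le C\sigma^p\pi_jh^{-d}$. Summing over $j$ gives $E(D^*)^p\le C\sigma^ph^{-d}$ and, for $p>d$, $E(D^\circ)^p\le C\sigma^p$.

Eventually $\sigma\le n^{-2/(d+4)}$ and $h^{-d}\le n$. Markov's inequality with large $p$ and the Borel–Cantelli lemma finish the proof. ∎

**Lemma 2.** Almost surely, $\tilde f$, $g_m$ and $f_n$ converge to $f$ uniformly on $\mathbb R^d$.

**Proof.** By (5), $|\tilde f-\phi_{b^2}*f|\le CD^*$, which settles $\tilde f$ and $g_m$. Applying (5) to a bump function shows that

$$\mu_x(Q)\le C\{f(x+hu)+o(1)\}\tag{6}$$

for all unit cubes $Q$ and all $u\in Q$. Here and below, $o(1)$ is uniform in $x$.

Put $g(u)=g_m(x+hu)$, so that $f_n(x)=\int K_{1/g(u)}(u)\,\mu_x(du)$. Let $I(\rho)$ be the part of this integral over $|u|>\rho$. We claim that, for each large fixed $\Lambda$,

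$$I(\Lambda)\le C\Lambda^{-2}+o(1).\tag{7}$$

Since $g\ge\frac12\phi_c*\mu_x$, a cube of side $\sqrt c$ containing $u$ has mass at most $Cc^{d/2}g(u)$. Also, $aK_{1/a}(u)\le C|u|^{-d-2}$ for all $a>0$. Summing over such cubes gives

$$I(\rho)\le C(c^{d/2}\rho^{-d-2}+\rho^{-2}).$$

This proves (7) if $c_\infty<\infty$.

If $c\to\infty$, take $\rho=c^{(d+1)/(2d+4)}$, so that $I(\rho)=o(1)$. Let $|u|,|u'|\le\rho$. For $|y|\le c/\rho$ we have $\phi_c(u-y)\le e^3\phi_c(u'-y)$, while the region $|y|>c/\rho$ contributes $O(c^{-2})$ to $\phi_c*\mu_x(u)$. Thus $g(u)+c^{-2}$ is within constant factors of $\bar g=g(0)+c^{-2}$, and

$$K_{1/g(u)}(u)\le C\bar g^{d/2}(1+\bar g|u|^2)^{-(d+2)/2},\qquad |u|\le\rho .$$

By (6) and $h\rho\to0$,

$$I(\Lambda)-I(\rho)\le C(\bar g+o(1))\min\{1,(\bar g\Lambda^2)^{-1}\},$$

and (7) follows.

Let $a=f(x)$, and read $K_{1/a}$ as 0 if $a=0$. On $|u|\le2\Lambda$ we have $g(u)=a+o(1)$. By (5) and (6),

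$$\int\omega(u/\Lambda)K_{1/g(u)}(u)\,\mu_x(du)=a\int\omega(u/\Lambda)K_{1/a}(u)\,du+o(1)=a+O(\Lambda^{-2})+o(1).$$

Combine this with (7), let $n\to\infty$, and then let $\Lambda\to\infty$. ∎

**Theorem 1.** Under Conditions 1–3, $\theta_n\to\theta$ with probability 1.

**Proof.** We use the argument of Parzen (1962). A uniformly continuous density vanishes at infinity, so $\sup_{|x-\theta|\ge\varepsilon}f(x)<f(\theta)$ for each $\varepsilon>0$. On the other hand, $f(\theta)-f(\theta_n)\le2\sup|f_n-f|\to0$. ∎

### 4.2 Asymptotic Normality

We regard the estimator as a nonlinear function of $\mu_x$ and linearize it. Put $A_k(y,v)=\int_0^v(\phi_{ck}*J_s)(y)\,ds$. For a measure $\mu$, define

$$\begin{gathered}g_1=\phi_c*\mu,\qquad w_k(y)=\int A_k\big(y-u,1/g_{k-1}(u)\big)\,\mu(du),\qquad g_k=g_{k-1}w_k,\\ F[\mu](y)=\int K_{1/g_m(u)}(y-u)\,\mu(du).\end{gathered}\tag{8}$$

Let $\bar F[\mu]$ be defined in the same way, but with the floor $h$ and the truncation $T$ of Section 2. Then $f_n(x+hy)=\bar F[\mu_x](y)$.

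If $A(y,v)$ is $K_v(y)$ or one of the $A_k$, and $v$ is bounded away from 0, then for fixed $\alpha,j,N$,

$$|\partial_y^\alpha\partial_v^jA(y,v)|\le M^C(1+v)^{1+N/2}(1+|y|)^{-N}.\tag{9}$$

For $K_v$ this follows by scaling. For $A_k$, put the $y$-derivatives on $\phi_{ck}$, and use $\int(1+|y|)^NJ_s\le C(1+s)^{N/2}$ and the analogous bound for the $v$-derivatives of $J_v$.

Below, $a$ ranges over a compact subset of $(0,\infty)$, and also denotes the measure $a\,du$. A hat denotes the Fourier transform, and $\tau=|t|^2/2$. With $v=1/a$, define the radial kernel $G=G^{a,c,m}$ by

$$\hat G(t)=1-\big\{1-\hat K_v(t)-v\tau\hat J_v(t)e^{-c\tau}\big\}\prod_{k=2}^m\big\{1-\hat J_v(t)e^{-ck\tau}\big\}.\tag{10}$$

The value $m=\infty$ is allowed, and $G^{a,\infty,m}=K_v$.

**Lemma 3.** We have $G=K_v+c^{-1}L_c$, where $L$ stays in a bounded subset of the Schwartz class as $a$, $m\le\infty$ and $c\ge c_0>0$ vary.

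**Proof.** Put $z_k(t)=\hat J(\sqrt{v/c}\,t)e^{-k\tau}$ and $\Pi=\prod_{k=2}^m(1-z_k)$. By (3), $1-\hat K_v=\tau\int_0^v\hat J_s\,ds$. Hence

$$\hat L(t)=\tau(1-\Pi(t))\int_0^v\hat J(\sqrt{s/c}\,t)\,ds+v\tau z_1(t)\Pi(t).\tag{11}$$

It suffices to bound $1-\Pi$ in the Schwartz class uniformly in finite $m$, since $m=\infty$ then follows by passing to the limit.

Choose $t_0>0$ so that all $z_k\ge0$ on $|t|\le t_0$. For $|t|\ge t_0$ we have $\sum_{k\ge2}|\partial^\alpha z_k|\le Ce^{-\tau}$, and so $|\partial^\alpha(1-\Pi)|\le Ce^{-\tau}$. For $0<|t|\le t_0$,

$$0\le1-z_k\le\min(1,Ck|t|^2),\qquad\sum_k|\partial^\alpha z_k|\le C|t|^{-2|\alpha|-2}.$$

In the Leibniz expansion of $\partial^\alpha\Pi$, the products of differentiated factors therefore sum in absolute value to at most $C|t|^{-4|\alpha|}$. If $m>3|\alpha|$, each term leaves at least $2|\alpha|$ of the first $3|\alpha|$ factors undifferentiated, and these contribute $O(|t|^{4|\alpha|})$. Hence $\partial^\alpha\Pi$ is bounded. For $m\le3|\alpha|$ this is immediate. ∎

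**Lemma 4.** For compactly supported finite signed measures, let $\|\nu\|_*=\sup\{|\int\psi\,d\nu|:\|\psi\|_d\le1\}$. If $\|\nu_i\|_*\le h^{2/3}$ for $i=0,1$, then $\bar F[a+\nu_i]=F[a+\nu_i]$, and

$$\big\|F[a+\nu_1]-F[a+\nu_0]-G*(\nu_1-\nu_0)\big\|_2\le\Gamma\,(\|\nu_0\|_*+\|\nu_1\|_*)\,\|\nu_1-\nu_0\|_* .$$

**Proof.** Work in the Banach algebra $\mathcal B$ of functions with bounded continuous derivatives up to order $d+2$. For $A$ as in (9), and a function $v$ in a small fixed ball of $\mathcal B$ around $1/a$, consider

$$(\nu,v)\mapsto\int A(\cdot-u,v(u))\,(a+\nu)(du).$$

This map is affine in $\nu$. Its $j$th derivative in $v$, in directions $\psi_1,\dots,\psi_j$, has integrand $\partial_v^jA(y-u,v(u))\prod_i\psi_i(u)$. By (9), this integrand and its $y$-derivatives have $C^d$ and $L^1$ norms in $u$ at most $M^C\prod_i\|\psi_i\|_{d+2}$.

Consequently, each map $(\nu,g_{k-1})\mapsto(w_k,g_k)$, and the map $(\nu,g_m)\mapsto F$, has first and second derivatives bounded by $M^C$ on a fixed ball around $(0,a)$. At $\nu=0$ we have $g_k=a$ and $w_k=1$. By the chain rule and induction on $k$, the first two derivatives of $g_k$, $w_k$ and $F$ in $\nu$ are bounded by $\Gamma$ on $\|\nu\|_*\le h^{2/3}$. The induction stays in the fixed ball, and the floor and truncation are inactive, because $\Gamma h^{2/3}=o(\sqrt h)$.

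It remains to show that the derivative of $F$ at 0 is convolution with $G$. Let $v=1/a$, and let $\dot g_k,\dot w_k,\dot F$ be the Fourier transforms of the derivatives at 0 in the direction $\nu$. Put

$$\kappa_k=\hat\nu\int_0^v\hat J_s\,ds-v\hat J_v\dot g_k .$$

From (8) and (3),

$$\dot g_1=e^{-c\tau}\hat\nu,\qquad\dot w_k=e^{-ck\tau}\kappa_{k-1},\qquad\dot g_k=\dot g_{k-1}+a\dot w_k,$$

$$\dot F=\hat K_v\hat\nu+v\tau\hat J_v\dot g_m=\hat\nu-\tau\kappa_m .$$

Thus $\kappa_k=(1-\hat J_ve^{-ck\tau})\kappa_{k-1}$, and $\dot F=\hat G\hat\nu$. ∎

The next lemma shows that the estimator is local. Given constants $C_0,\delta>0$, call a nonnegative measure $\mu$ *regular* if every unit cube has mass at most $C_0$, and $\phi_c*\mu\ge1/C_0$ on $|y|\le\delta/h$.

**Lemma 5.** Let $R=h^{-\varepsilon}$, where $0<\varepsilon<1$. If two regular measures $\mu,\mu'$ agree on $|u|\le R$, then for $|\alpha|\le2$ and every $N$,

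$$\partial^\alpha\bar F[\mu](0)-\partial^\alpha\bar F[\mu'](0)=O(h^N).$$

**Proof.** For both measures, $1/C\le1/g_k\le2/h$ everywhere, and $1/g_k\le C$ on $|u|\le\delta/h$. Put $R'=R/(m+1)\ge h^{-\varepsilon/2}$, and let $|y|\le R$. Apply (9) with exponent $N'$, separately on $|u|\le\delta/h$ and on its complement. The region $|u-y|>R'$ then contributes at most

$$M^C\big\{(R')^{d-N'}+h^{-1-N'/2}h^{N'-d}\big\}$$

to $w_k(y)$ or to $\partial^\alpha\bar F(y)$. For $N'$ large this is $O(h^N)$. The same holds for $\phi_c*\mu(y)$.

Let $\varepsilon_k$ be the supremum of $|g_k-g_k'|$ over $|y|\le R-kR'$, where $g'_k$ corresponds to $\mu'$. The floor and $T$ are 1-Lipschitz. So $\varepsilon_1=O(h^N)$, and (9) with $j=1$ gives $\varepsilon_k\le M^C(\varepsilon_{k-1}+h^N)$. Hence $\varepsilon_m\le\Gamma h^N$. One more application of (9) bounds the required difference by $\Gamma h^N$, and $N$ is arbitrary. ∎

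We now show that each step of the recursion removes two orders of bias.

**Lemma 6.** Let $q$ be a smooth function, bounded below by a positive constant, with all $\|q\|_l$ finite. Put $F_q(x)=\bar F[q(hu)du](x/h)$. For each fixed integer $1\le p\le m_\infty$,

$$\|F_q-q\|_2\le C^mh^2b^{2p}.$$

The constant depends on $q$ only through these bounds.

**Proof.** For a function $v$ bounded away from 0, and $0<\eta\le1$, define

$$S_{v,\eta}\psi(x)=\int\psi(u)J_{\eta^2v(u)}(x-u)\,du=\int\Psi(x-\eta y,y)\,dy,$$

where $\Psi(x,y)=\psi(x)J_{v(x)}(y)$. The function $\Psi$ is even and rapidly decreasing in $y$, and $\int\Psi(x,y)\,dy=\psi(x)$. Differentiation under the integral, and Taylor's formula in the first argument of $\Psi$, give

$$\|S_{v,\eta}\psi\|_l\le C\|\psi\|_l,\qquad\|S_{v,\eta}\psi-\psi\|_l\le C\eta^2\|\psi\|_{l+2}.\tag{12}$$

The constants depend on $\inf v$, and on $\|v\|_l$ and $\|v\|_{l+2}$ respectively. Put

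$$W(v)(x)=\int q(u)\int_0^{v(u)}J_{sh^2}(x-u)\,ds\,du=\int_0^1S_{v,h\sqrt t}(qv)(x)\,dt .$$

Run the untruncated recursion (8) in the variable $x=hy$. Write $v_k=1/g_k$ and $e_k=W(v_k)-1$, and let $\Phi_k$ denote convolution with $\phi_{kb^2}$. Since $v_1=1/\Phi_1q$, (12) gives $\|e_1\|_l+\|qv_1-1\|_l\le Cb^2$ for every $l$.

For $k\ge2$ we have $w_k=1+\Phi_ke_{k-1}$, and hence $v_k-v_{k-1}=-v_k\Phi_ke_{k-1}$. With $v_{k,t}=v_{k-1}+t(v_k-v_{k-1})$, it follows that

$$e_k=e_{k-1}-\int_0^1S_{v_{k,t},h}\big(qv_k\,\Phi_ke_{k-1}\big)\,dt.\tag{13}$$

Fix $l$. As long as $\|e_{k-1}\|_l+\|v_{k-1}-v_1\|_l\le b$, these identities and the first bound in (12) give

$$\|e_k\|_l+\|v_k-v_{k-1}\|_l\le C\|e_{k-1}\|_l .$$

Because $C^mb\to0$, induction yields, for all $k\le m$,

$$\|e_k\|_l+\|v_k-v_1\|_l+\|qv_k-1\|_l\le C^kb^2.\tag{14}$$

In particular, the floor and the truncation are inactive.

Writing $S=S_{v_{k,t},h}$, we can express (13) as

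$$e_k=\int_0^1\Big\{(1-S)e_{k-1}+S\big((1-qv_k)e_{k-1}\big)+S\big(qv_k(1-\Phi_k)e_{k-1}\big)\Big\}dt .$$

By (12), (14) and $\|(1-\Phi_k)\psi\|_l\le Ckb^2\|\psi\|_{l+2}$, we get

$$\|e_k\|_l\le C^mb^2\|e_{k-1}\|_{l+2}.$$

Use this for the last $p-1$ steps, and (14) for $e_{m-p+1}$. After enlarging $C$, this gives $\|e_m\|_4\le C^mb^{2p}$. Finally, integrating (3) in the sense of distributions gives $F_q-q=\frac12h^2\Delta W(v_m)=\frac12h^2\Delta e_m$. ∎

Fix $\delta,\lambda>0$ such that, on $|x-\theta|\le3\delta$, the density is of class $C^\beta$, $f\ge f(\theta)/2$, and the eigenvalues of $\nabla^2f$ are at most $-\lambda$. Put

$$V=\frac{f(\theta)}d\int\big|\nabla G^{f(\theta),c_\infty,m_\infty}\big|^2.\tag{15}$$

If $c_\infty=\infty$, then $V=d^{-1}f(\theta)^{2+d/2}\int|\nabla K|^2$. We speak of the *integer case* when $\beta$ is an integer smaller than $2m_\infty+3$.

**Theorem 2.** Under Conditions 1–3, the following hold.

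(i) $\sup_{|x-\theta|\le\delta}|\nabla f_n(x)-\nabla f(x)|/(h+|x-\theta|)\xrightarrow{p}0$.

(ii) $\sup_{|x-\theta|\le h}|\nabla^2f_n(x)-H|\xrightarrow{p}0$.

(iii) $\nabla f_n(\theta)=(nh^{d+2})^{-1/2}Y_n+U_n+o_P(r_n)$, where $Y_n\xrightarrow{d}N(0,VI_d)$ and $U_n=O(r_n)$ is nonrandom. In the integer case, one may take $U_n=0$.

**Proof.** Let $R=h^{-1/(6d+6\beta)}$ and $\chi(u)=\omega(u/R)$. We work on the event $D^*\le\sigma R$, whose probability tends to 1. All estimates are uniform in $|x-\theta|\le\delta$. By (5), the measures $\mu_x$ are regular on this event.

Let $a=f(x)$, and let $P_x(z)$ be the Taylor polynomial of $f(x+z)$ of degree $\lfloor\beta\rfloor$. Put

$$q(z)=a+\omega(z/\delta_1)(P_x(z)-a),$$

with $\delta_1$ fixed and so small that $q\ge a/2$. Then

$$|f(x+hu)-q(hu)|\le\eta_n|hu|^\beta\quad\text{for }|u|\le2R,\tag{16}$$

where $\eta_n$ is bounded, and tends to 0 if $\beta$ is an integer.

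Set $\nu_1=\chi\cdot(\mu_x-a)$ and $\nu_0=\chi(u)(q(hu)-a)\,du$. By (5) and (16),

$$\|\nu_0\|_*\le ChR^{d+1}\le Ch^{5/6},\qquad\|\nu_1-\nu_0\|_*\le CR^d\{D^*+(hR)^\beta\}\le Ch^{-1/6}(\sigma+h^\beta).$$

So Lemma 4 applies, with remainder at most $\Gamma h^{2/3}(\sigma+h^\beta)$. The measures $a+\nu_1$ and $a+\nu_0$ are regular. On $|u|\le R$ they agree with $\mu_x$ and $q(hu)\,du$ respectively, so Lemma 5 applies to both pairs. Since $\partial^\alpha q(0)=\partial^\alpha f(x)$ for $|\alpha|\in\{1,2\}$, we obtain for these $\alpha$

$$h^{|\alpha|}\partial^\alpha(f_n-f)(x)=Z_\alpha(x)+hU_\alpha(x)+O\big(h^{1/2}(\sigma+h^\beta)\big).\tag{17}$$

Here, with $G=G^{f(x),c,m}$,

$$Z_\alpha(x)=\int(\partial^\alpha G)(-u)\chi(u)\,\xi_x(du),$$

$$U_\alpha(x)=\frac1h\int(\partial^\alpha G)(-u)\chi(u)\{f(x+hu)-q(hu)\}\,du+h^{|\alpha|-1}\partial^\alpha(F_q-q)(0).$$

Consider the nonrandom term $U_\alpha$. Lemma 3 gives $\int|\partial^\alpha G||u|^\beta du\le C(1+c^{(\beta-3)/2})$, so its first part is $O(\eta_nr_n)$. For the second part, use Lemma 6.

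- If $m_\infty<\infty$, take $p=m_\infty$. The bound $O(h^2b^{2m_\infty})$ is $O(r_n)$, and is $o(r_n)$ when $\beta<2m_\infty+3$.
- If $m_\infty=\infty$, take $p>\beta$. The bound is then $o(r_n)$.

Hence $U_\alpha=O(r_n)$, and $U_\alpha=o(r_n)$ in the integer case. In every case $U_\alpha=o(h)$. Indeed, $r_n=o(h)$ for $\beta>2$, while $\beta=2$ is an integer case with $r_n=O(h)$.

Lemma 3 also gives $\sum_j(1+|j-y|)\|\partial^\alpha G\|_{C^d(Q_j-y)}\le C$ for all $y$. Since $G$ is even and $1+|j|\le(1+|y|)(1+|j-y|)$, (5) yields

$$|Z_\alpha(x)|\le CD^\circ(1+|x-\theta|/h).\tag{18}$$

As $D^\circ=O_P(\sigma)=o_P(h^2)$, parts (i) and (ii) follow from (17) and (18).

For (iii), put $\psi_n=-\chi\nabla G^{f(\theta),c,m}$. The vector $\sigma^{-1}(Z_\alpha(\theta))_{|\alpha|=1}$ equals

$$\sigma\sum_{i=1}^n\Big\{\psi_n\Big(\frac{X_i-\theta}h\Big)-E\psi_n\Big(\frac{X_i-\theta}h\Big)\Big\}.$$

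By Lemma 3, $\psi_n$ is bounded in $L^1$ and $L^\infty$. It converges in $L^2$ to $-\nabla G^{f(\theta),c_\infty,m_\infty}$. For $c_\infty=\infty$ this is immediate from Lemma 3, and otherwise it follows by dominated convergence in (10).

The summands are thus independent and uniformly $O(\sigma)$. The covariance matrix of the sum is

$$\int\psi_n\psi_n^{\mathsf T}f(\theta+hu)\,du+O(h^d),$$

which tends to $VI_d$ by radial symmetry. Lindeberg's theorem and (17) give (iii). ∎

The main theorem now follows.

**Theorem 3.** Under Conditions 1–3,

$$\theta_n-\theta=(nh^{d+2})^{-1/2}\zeta_n+B_n+o_P(r_n),\qquad\zeta_n\xrightarrow{d}N(0,VH^{-2}),$$

where $B_n=O(r_n)$ is nonrandom, and $B_n=0$ in the integer case. In particular,

$$(nh^{d+2})^{1/2}(\theta_n-\theta)\xrightarrow{d}N(0,VH^{-2})$$

if $nh^{d+2}r_n^2\to0$. In the integer case, it suffices that $nh^{d+2}r_n^2$ be bounded.

**Proof.** By Theorem 1, eventually $|\theta_n-\theta|\le\delta$. Since $\nabla f_n(\theta_n)=0$, Theorem 2(i) gives

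$$\lambda|\theta_n-\theta|\le|\nabla f(\theta_n)|=o_P(1)\,(h+|\theta_n-\theta|).$$

Hence $\theta_n-\theta=o_P(h)$. Now

$$0=\nabla f_n(\theta)+H_n(\theta_n-\theta),\qquad H_n=\int_0^1\nabla^2f_n(\theta+t(\theta_n-\theta))\,dt,$$

and $H_n\xrightarrow{p}H$ by Theorem 2(ii). Theorem 2(iii) and Slutsky's lemma give the result, with $B_n=-H^{-1}U_n$. ∎

**Corollary.** Assume Conditions 1 and 2 with $\beta>2$. Let $h=n^{-\gamma}$ and $m=\lceil\log\log n\rceil$.

(i) If $\gamma=1/(2\beta+d)$ and $b=h$, there is a bounded nonrandom sequence $B_n'$, equal to zero for integer $\beta$, such that

$$n^{(\beta-1)/(2\beta+d)}(\theta_n-\theta)-B_n'\xrightarrow{d}N(0,VH^{-2}).$$

(ii) If $1/(2\beta+d)<\gamma<1/(d+4)$ and $b=h\log n$, then

$$(nh^{d+2})^{1/2}(\theta_n-\theta)\xrightarrow{d}N\Big(0,\ \frac{f(\theta)^{2+d/2}\int|\nabla K|^2}{d}\,H^{-2}\Big).$$

For $d=1$ this is (2). If $f$ is $C^\infty$ near $\theta$, every $0<\gamma<1/(d+4)$ is allowed.

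**Proof.** Condition 3 holds, because $\gamma<1/(d+4)$ and $m\log(2+cm)=O((\log\log n)^2)$. In (i), $nh^{d+2}r_n^2=4$. In (ii), $nh^{d+2}r_n^2\le n^{1-\gamma(2\beta+d)}(\log n)^C\to0$. ∎

The estimates leading to the rate in (i) depend on $f$ only through its modulus of continuity, $\delta$, $\lambda$, its $C^\beta$ norm on $|x-\theta|\le3\delta$, and a positive lower bound for $f(\theta)-\sup_{|x-\theta|\ge\delta}f(x)$. The rate therefore holds, in probability, uniformly over any class on which these quantities are controlled.

## 5. Comparison with the Ordinary Pilot

The comparison is analytic; no simulation is reported.

First, the pilot affects the variance. If $K=\phi$, then $0\le\Pi\le1$ in (11), so $\hat G>\hat K_v>0$ for $t\ne0$ whenever $c<\infty$. By Plancherel's identity, the variance in Theorem 3 for $d=1$ is then strictly larger than that in (2), unless $b/h\to\infty$. This holds already for $m=1$.

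Second, with the ordinary pilot, distant observations displace the mode. Terrell and Scott (1992) found the corresponding effect on the bias of the density estimator with known $f$.

**Proposition.** Let $d=1$, $K=\phi$ and $b=h=n^{-\gamma}$, with $0<\gamma<1/7$. Let $f$ be a positive $C^\infty$ density satisfying Condition 1 with $\theta=0$, such that $f(x)=e^{-x}$ for large $x$ and $f(x)=x^{-2}$ for large $-x$. Let $\theta_n^0$ maximize the estimator $f_n^0$ given by (1) with $g=\tilde f$. Then, for some $\varepsilon>0$,

$$P\big(|\theta_n^0|\ge\varepsilon h^2/\log^4n\big)\to1 .$$

In particular, $(nh^3)^{1/2}|\theta_n^0-\theta|\to\infty$ in probability.

**Proof.** Let $f_n$ be the estimator of Section 2 with $m=1$. By (17) and (18) with $\beta=5$, uniformly in $|x|\le h$,

$$f_n'(x)=f'(x)+O_P(\sigma/h+h^4)=f'(x)+o_P(h^2/\log^4n).$$

Also $\sup|\tilde f-\phi_{h^2}*f|\le CD^*=o_P(h^3)$, because $\sigma=h^3n^{-(1-7\gamma)/2}$. The statements below hold for $|x|\le h$, with probability tending to 1.

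The two estimators differ only in the terms with $\tilde f(X_i)<h$. These have $|X_i|\ge1$, and together contribute $O(h^N)$ to $f_n'(x)$ for every $N$. To find their contribution to $(f_n^0)'(x)$, use the bound $|\phi_v'(y)|\le Cy^{-2}(v/y^2)^N$, valid for each $N\ge0$.

- The observations below $-1/h$ form a fraction $O_P(h)$ of the sample, and contribute $O_P(h^3)$.
- Those in $[-1/h,-1]$ have $\tilde f(X_i)\ge1/(CX_i^2)$, and contribute $O(h^N)$.
- Those in $[1,\infty)$ contribute positive terms.

Let $t\sim2\log(1/h)$ solve $e^{-t}=h^2/t^2$. The interval $[t,t+1]$ contains a fraction of order $h^2/t^2$ of the sample, and $\tilde f$ has that same order on it. Each of these observations has kernel variance of order $t^2$, so its kernel has derivative at least $1/(Ct^2)$ at $x$. Therefore

$$(f_n^0)'(x)\ge\frac{h^2}{Ct^4}-C|x|-o_P(h^2/\log^4n).$$

For small $\varepsilon$, $f_n^0$ thus has no critical point in $|x|\le\varepsilon h^2/\log^4n$. ∎

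This density, kernel and bandwidth satisfy the conditions of Salha (2009), so (2) does not hold for an arbitrary pilot. For example, with $h=n^{-1/21}$ the ordinary pilot leaves an error of order at least $n^{-2/21}/\log^4n$. With the same $f$, $K$ and $h$, the pilot of part (ii) of the Corollary gives (2), at the rate $n^{-3/7}$.

## 6. Conclusion

The accuracy of the square root law as a mode estimator is limited by its pilot, and not by the sign of its kernel. Under Conditions 1 and 2, the recursion (4) with a suitable bandwidth gives asymptotic normality at the minimax rate for every $\beta>2$ and every dimension, with the explicit variance constant (15). The function being maximized remains an equally weighted mixture of probability densities centred at the observations. Data-driven choice of $h$, and bandwidths for which $nh^{d+4}$ stays bounded, are not treated here.
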